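# ON DECOMPOSING RELATIONS WITH A CHAIN OF HIDDEN VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of Dechter's theorem that, for $k\ge3$, every finite relation $\rho$ with at least three tuples is represented by a binary network with $h=\lceil\frac{|\rho|-2}{k-2}\rceil$ hidden variables of $k$ values each. We write the tuples in a row together with $h-1$ blanks and make the hidden variables choose $h$ distinct cells, so that one of them must choose a tuple. The proof needs no lemma, recursion or intermediate relation. We also show that the unit relation on $n\ge3$ variables requires exactly this many hidden variables, which closes the gap between Dechter's upper and lower bounds.

## 1. Introduction

Constraints on pairs of variables cannot express every relation. The classical remedy, which goes back to Peirce (see [7, 8]), is to add a hidden variable with one value for each tuple. Dechter [3] asked what can be done when each hidden variable is limited to $k$ values. She showed that nothing is gained for $k=2$, while for $k\ge3$ a finite relation with $|\rho|\ge3$ tuples needs at most $\lceil\frac{|\rho|-2}{k-2}\rceil$ hidden variables. The latter is her main theorem (Theorem 4 of [3]), and our aim is to simplify its proof.

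The original proof represents $\rho$ conditionally on a $k$-valued unit relation, represents that relation conditionally on a narrower one, and continues recursively. The bound comes from adding up the sizes of the layers. The qualitative statement, for a finite domain of at least three elements, also follows from the work of Bodnarchuk, Kaluzhnin, Kotov and Romov [2]. Koshkin [7] recently gave an elementary proof of it, which passes through functional completeness in many-valued logic and then through ternary relations. These two constructions do not aim at Dechter's count.

We write the network down in one step and verify it by the pigeonhole principle. Its ingredients are familiar. Up to a renaming of values, it results from taking the disjunction of the tuples, splitting it as in the reduction of SAT to 3-SAT [6], and turning each short clause into a variable that selects a literal (see [9]). The same way of splitting a domain is a special case of a construction for independent transversals [5, Lemma 3]. Our contribution is to apply this pattern to Dechter's theorem, in a form where none of those translations is needed, and to show that the result is exactly optimal. No proof below relies on a cited result.

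Section 2 fixes the terminology and Section 3 recalls why two values are not enough. Section 4.1 contains the whole proof of the main theorem, and Section 4.2 recovers layered networks. Section 5 proves optimality, Section 6 gives examples, and Section 7 concludes.

## 2. Definitions and preliminaries

A **binary network** consists of finitely many variables with finite domains, together with constraints, each of which lists the compatible pairs of values of two variables. A condition on a single variable is treated as a restriction of its domain. A **solution** is an assignment to all the variables that satisfies every constraint. Throughout, $\rho$ is a finite relation on the **visible** variables $X=(X_1,\dots,X_n)$, whose domains may have any finite sizes.

**Definition:** A **decomposition** of $\rho$ is a binary network on $X$ and **hidden** variables $Y=(Y_1,\dots,Y_h)$ such that

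$$x\in\rho\iff (x,y)\text{ is a solution for some }y. \tag{1}$$

It is **$k$-valued** if every hidden variable has at most $k$ values.

Relations with at most two tuples need no hidden variables. The empty relation is given by an empty constraint. If $\rho=\{a,b\}$, possibly with $a=b$, impose all projections of $\rho$ on one or two variables. A tuple $x\notin\rho$ has $x_i\ne a_i$ and $x_j\ne b_j$ for some $i,j$, so it violates the projection on $\{X_i,X_j\}$.

## 3. Hidden variables with two values

For completeness we include Dechter's negative result [3, 4]. The proof is standard variable elimination, and the result is not used in Sections 4 and 5.

**Theorem 1:** A relation that has a 2-valued decomposition has a decomposition without hidden variables.

**Proof:** It is enough to remove one hidden variable $V$. For a value $z$ of another variable $Z$, let $A_Z(z)$ be the set of values of $V$ compatible with $Z=z$. The constraints involving $V$ can be satisfied, given values for all the other variables, exactly when the corresponding sets have a common element. If they have none, then two of them (possibly the same one twice) already have none: for each value of $V$, take a set that omits it. Hence $V$ and its constraints can be replaced by the conditions $A_Z(z)\cap A_{Z'}(z')\neq\emptyset$ for all $Z,Z'$, including $Z=Z'$. □

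## 4. Hidden variables with three or more values

### 4.1 The chain decomposition

**Theorem 2 (main theorem):** If $k\ge3$ and $|\rho|\ge3$, then $\rho$ has a $k$-valued decomposition with $h=\lceil\frac{|\rho|-2}{k-2}\rceil$ hidden variables.

**Proof:** Take a row of cells numbered $0,1,\dots,h(k-1)$. For $1\le j\le h$, let $Y_j$ range over the window of $k$ cells from $(j-1)(k-1)$ to $j(k-1)$. Consecutive windows share one cell. Leave these $h-1$ shared cells **blank**. There remain $h(k-2)+2\ge|\rho|$ cells. Write one tuple of $\rho$ in each, using every tuple at least once. Impose the binary constraints

$$Y_1<Y_2<\dots<Y_h, \tag{2}$$

$$\text{if cell }Y_j\text{ holds a tuple }a,\text{ then }X_i=a_i\qquad(\text{for all }i,j). \tag{3}$$

In any solution the hidden variables occupy $h$ distinct cells, and only $h-1$ cells are blank. So some $Y_j$ is on a tuple $a\in\rho$, and (3) gives $X=a$.

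Conversely, let $X=a\in\rho$. Choose a cell holding $a$, say in window $m$, and put $Y_m$ on it. Put each earlier variable at the right end of its window and each later variable at the left end of its window. These variables occupy the $h-1$ blanks in order, on either side of $Y_m$, so (2) and (3) hold. □

The network has $h-1$ constraints of type (2) and $nh$ of type (3). For fixed domain sizes it is therefore built in time linear in the size of the table of $\rho$.

### 4.2 Trees and layered networks

The networks of [3] are arranged in layers. That shape is not part of the statement of her Theorem 4, but the same count produces it, because any tree has one more node than it has edges.

**Theorem 3:** Let $k\ge3$, let $T$ be a tree with $h$ nodes, all of degree at most $k$, and let $1\le|\rho|\le h(k-2)+2$. Then $\rho$ has a $k$-valued decomposition whose hidden variables are the nodes of $T$, and in which every constraint either lies along an edge of $T$ or joins a visible variable to a node of degree less than $k$.

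**Proof:** The blanks are now the $h-1$ edges. The values of node $v$ are its incident edges and $k-\deg v$ private cells. Fill the $hk-2(h-1)$ private cells with the tuples of $\rho$, using each at least once. Impose (3), and require adjacent nodes to take different values. No edge can be taken twice, so some node takes a tuple and $X\in\rho$. Conversely, given $X=a\in\rho$, let one node take a cell holding $a$, and let every other node take its edge toward that node. □

Choose a large enough $T$ whose leaves are equally far from a central node or central edge, and whose other nodes have degree $k$. The levels of $T$ then form the layers, and only the leaves are linked to $X$. Thus, for $k\ge3$, every nonempty finite relation has a layered decomposition. It has exactly $\frac{|\rho|-2}{k-2}$ hidden variables when the layers are full, that is, when $|\rho|$ is $k(k-1)^d$ or $2(k-1)^d$ with $d\ge1$. For other sizes this choice of $T$ may cost extra variables, as may rounding up the layers in [3]. The chain meets the bound for every size.

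## 5. Optimality of the chain

The **unit relation** $U_n$ consists of the 0-1 tuples $e_1,\dots,e_n$, where $e_i$ has its only 1 in position $i$. Inequality (6) of [3] places the number of $k$-valued hidden variables that it needs between $\lceil n/k\rceil$ and $\lceil\frac{n-2}{k-2}\rceil$. We show that the upper value is the true one.

Call a network **critical** if it has no solution, but acquires one whenever a single variable is deleted along with its constraints. The following lemma is in the spirit of Tarsi's lemma on minimal unsatisfiable formulas [1], and its proof is unit propagation.

**Lemma 1:** In a critical binary network with $s\ge1$ variables, the domain sizes add up to at least $2s-2$.

**Proof:** We use induction on $s$, the case $s=1$ being trivial. Let $s\ge2$. No domain is empty, since deleting another variable leaves a solvable network. If every domain has at least two values we are done, so suppose $V$ has the single value $v$. Some value of another variable is incompatible with $v$, since otherwise a solution without $V$ would extend to $V$.

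Delete $V$ and all values incompatible with $v$. This removes at least two values. The new network has no solution, since one would extend by $V=v$. It is also critical: for $Z\ne V$, a solution of the old network without $Z$ has $V=v$, and so avoids the values incompatible with $v$. By induction at least $2(s-1)-2$ values remain. □

**Theorem 4:** Let $n\ge3$, $k\ge3$ and $h=\lceil\frac{n-2}{k-2}\rceil$. Every $k$-valued decomposition of $U_n$ has at least $h$ hidden variables and at least $h-1$ constraints between hidden variables.

**Proof:** Call a value of a hidden variable **neutral** if it is compatible with $X_i=0$ for every $i$. Since $n\ge3$, the all-zero tuple agrees with a tuple of $U_n$ on any two positions, so it satisfies all constraints among the visible variables. It is not in $U_n$. Therefore the network on the hidden variables, restricted to neutral values, has no solution.

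Let $S$ be a minimal set of hidden variables on which this restricted network has no solution, and let $s=|S|$. By Lemma 1 the variables of $S$ have at least $2s-2$ neutral values in total. Hence they have at most $s(k-2)+2$ other values, where values of different variables are counted separately.

For each $i$, fix a solution of the decomposition that extends $e_i$. It gives some variable of $S$ a value that is not neutral. That value is compatible with $X_l=0$ for every $l\ne i$, so $i$ is the unique index for which it is incompatible with $X_i=0$. Different indices thus give different values. It follows that $n\le s(k-2)+2$, and so $s\ge h$.

Finally, the constraint graph on $S$ is connected. Otherwise each component would have a neutral solution by minimality, and these would combine into one for $S$. The graph therefore has at least $s-1\ge h-1$ edges. □

## 6. Examples

**Example 1: exclusive or.** Let $\rho=\{000,011,101,110\}$ and $k=3$. Then $h=2$ and the row is

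| cell | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| content | 000 | 011 | blank | 101 | 110 |

Here $Y_1\in\{0,1,2\}$ and $Y_2\in\{2,3,4\}$. The constraint $Y_1<Y_2$ says only that they cannot both take the blank.

**Example 2: the unit relation.** For $U_6$ and $k=3$ we have $h=4$, and the row is

| cell | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| content | $e_1$ | $e_2$ | blank | $e_3$ | blank | $e_4$ | blank | $e_5$ | $e_6$ |

The windows are $\{0,1,2\}$, $\{2,3,4\}$, $\{4,5,6\}$ and $\{6,7,8\}$. The tuple $e_3$ is extended by $Y=(2,3,4,6)$. By Theorem 4, no network with three 3-valued hidden variables represents $U_6$.

## 7. Conclusions

Dechter's bound follows from the fact that $h$ distinct cells cannot all be among $h-1$ blanks. The formula is simply the number of cells left for tuples, $h(k-2)+2$.

Compared with [3], the proof dispenses with conditional decompositions, auxiliary unit relations, the recursion and the summation over layers. Compared with [7], it needs neither functional completeness nor a passage through ternary relations, and it gives the sharp count. For $k\ge3$ and any given number of tuples, at least three, the chain is worst-case optimal both in the number of hidden variables and in the number of constraints between them.
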